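# Worst-Case Limits of Inference from Linked Loci in Coalescent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference of population size history often relies on the idea that loci separated by recombination events are nearly as informative as independent loci. We examine this idea when the genealogies of $n$ contemporaneous individuals are observed without error at $J$ consecutive loci. The task is to decide, with a fixed error probability, between a known history $N_1$ and $cN_1$, where $1/2\le c<1$. We determine the worst-case value of the data, up to constants, over histories in which the population never declines by more than a fixed factor. Measured in independent pairwise coalescent times, this value is $nJ$ for independent loci, $n+J$ under the sequentially Markov coalescents SMC and SMC′, and only $\sqrt{n(n+J)}$ under the exact ancestral recombination graph. The least favorable histories are large expansions that depend on $n$ and $J$. In the limit of such expansions, no number of consecutive loci or individuals detects an earlier change in size better than a single genealogy of the whole population. For two individuals, the SMC and SMC′ predict in the same limit that the error vanishes as $J$ grows.

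## 1. Introduction

A recombining chromosome carries many genealogies, and each is informative about the effective population size in the past. This is why population histories can be estimated from a few genomes [9]. Neighboring genealogies are dependent, so the design of a study requires some measure of what a linked locus contributes.

Johndrow and Palacios [5] approached this question through the Bayes error rate for two competing histories. They derived exact expressions for independent loci and simulated pairwise data under the SMC and SMC′. They concluded that consecutive loci have almost the value of independent ones, and proposed larger samples under the SMC′ as a subject for further study.

We determine how far their conclusion extends. For proportional histories with bounded declines, it holds up to a constant factor for two individuals under both Markov models. With $n$ individuals and $J\ge n$, those models lose a factor of order $n$. Under the exact coalescent with recombination, the conclusion fails in the worst case even for two individuals: $J$ consecutive loci can be worth only about $\sqrt J$ independent ones. We construct histories for which this happens, and a classifier showing that nothing worse happens in the same class. For the change point problem of [5], the same histories give an error that stays bounded away from zero.

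## 2. Coalescent models for linked loci

A history is a positive, piecewise continuous function $N(t)$ of time before the present. We assume that $N$ and $1/N$ are locally bounded and that $\int_0^\infty dt/N(t)=\infty$. We sample $n\ge2$ individuals at time $0$ and write $\lambda_k=\binom k2$. The chromosome is $[0,\infty)$, with length measured so that the recombination rate is one.

In the ancestral recombination graph (ARG) [3, 4], each pair of lineages merges at rate $1/N(t)$. Each lineage splits at rate $dp$ at every position $p$ within the span of its ancestral material.

Let $\ell(p)$ be the total branch length of the genealogy at $p$. A *breakpoint* is the position of a recombination event that falls on the local genealogy below its root, whether or not it changes that genealogy. The breakpoints $p_1<p_2<\cdots$, with $p_0=0$, divide the chromosome into loci $[p_{i-1},p_i)$.

The SMC [12] and SMC′ [11] generate genealogies from left to right. At each breakpoint a uniform point of the current genealogy is cut. The detached lineage then coalesces at rate $1/N(t)$ with each lineage of that genealogy, including the one above the root. The remainder of the cut branch is available to it under the SMC′ but not under the SMC.

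We use three standard properties [4, 11, 12, 17].

- **(P1)** In all three models, the genealogy at a fixed position is an $n$-coalescent with history $N$.
- **(P2)** In all three models, given the genealogies and breakpoints to the left of $p$, breakpoints occur at rate $\ell(p-)$.
- **(P3)** The ARG restricted to two positions at distance $\rho$ is Markov in time. Pairs of lineages merge at rate $1/N(t)$, and a lineage ancestral to both positions splits at rate $\rho$.

The data are the genealogies of the first $J$ loci. With equal prior probabilities on two hypotheses, the Bayes classifier is correct with probability
$$P=\tfrac12+\tfrac12\,d_{\rm TV},$$
where $d_{\rm TV}$ is the total variation distance between the two laws of the data. A subscript on $P$ indicates the model. Our upper bounds on $P$ allow the labeled trees and the breakpoint positions to be observed. Our classifiers use only the coalescent times.

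The first problem we consider is that of [5, Section 7]:
$$H_1:N=N_1,\qquad H_2:N=cN_1,\qquad \tfrac12\le c<1. \tag{2.1}$$
We measure the separation by $\eta=1/c-1\in(0,1]$.

After a change of time, $m$ independent pairwise coalescent times become exponential variables of rate $1$ under $H_1$ and rate $1+\eta$ under $H_2$. The resulting success probability $\Pi(m)$ does not depend on $N_1$ and is given exactly in [5, Theorem 7.2]. The inequalities of Chebyshev and Pinsker give
$$1-\frac{16}{m\eta^2}\le\Pi(m)\le\frac12+\frac{\eta\sqrt m}{4}. \tag{2.2}$$
For $J$ independent genealogies of $n$ individuals, the success probability is $\Pi(J(n-1))$.

For $K\ge1$, let
$$\mathcal N_K=\{N:\ N(t')\le KN(t)\text{ whenever }t\le t'\}.$$
Forward in time, a population in this class may grow arbitrarily but never declines by more than a factor $K$.

## 3. Bayes error rates under the sequentially Markov models

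The following theorem describes the effect of adding individuals under the Markov models. All proofs are in the appendices.

**Theorem 3.1.** *Consider problem (2.1) under the SMC or the SMC′, with $n\ge2$ and $J\ge1$.*

*(a) For every history $N_1$, we have $P\le\Pi(n+J-2)$.*

*(b) For every $K\ge1$ and $\alpha>0$ there is $C=C(K,\alpha)$ such that $P\ge1-\alpha$ whenever $N_1\in\mathcal N_K$ and $\eta^2(n+J)\ge C$.*

Thus the contributions of individuals and linked loci add, whereas those of individuals and independent loci multiply. For $n=2$ the two counts have the same order, in agreement with the conclusion of [5].

## 4. Bayes error rates in the ancestral recombination graph

Consider the two-epoch expansion
$$N^{R}(t)=\begin{cases}R^4,&t<R,\\ 1,&t\ge R,\end{cases}$$
which belongs to every $\mathcal N_K$ when $R\ge1$. During the recent epoch, recombination cuts the sampled chromosomes into pieces that are unlikely to coalesce. In the ancestral epoch, nearby pieces coalesce before they have time to recombine.

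This leads to the following *one-tree model*. Start a single coalescent at time $R$ with $n+J-1$ leaves. Let $\mathcal S_1=\{1,\dots,n\}$, and obtain $\mathcal S_{i+1}$ from $\mathcal S_i$ by replacing a uniformly chosen member with leaf $n+i$. The genealogy of locus $i$ is the subtree spanned by $\mathcal S_i$, with its leaves extended to time $0$. The breakpoints form an independent Poisson process of rate $nR$. Put
$$\varepsilon_R=\frac1R\Big(1+\frac{2J}{n}\big(1+\log(n+J)\big)\Big).$$

**Lemma 4.1.** *Suppose that $R\ge n+J$, that $N\ge R^4/2$ on $[0,R)$, and that $N\le B$ on $[R,\infty)$, where $B\ge1$. Then the laws of the data under the ARG and under the one-tree model are within $B\varepsilon_R$ in total variation.*

The data in the one-tree model consist of at most $n(n+J)$ pairwise times from the same tree. Most pairs meet near the root, so the same coalescent events are observed repeatedly. Our main bound quantifies the resulting loss.

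**Theorem 4.2.** *Consider problem (2.1) with $N_1=N^R$, where $n\ge2$, $J\ge1$ and $R\ge n+J$. Then*
$$P_{\rm ARG}\le\frac12+5\Big(\eta^2\sqrt{n(n+J)}\Big)^{1/3}+\varepsilon_R .$$

Counting distinct observed times does not prove this. A time near the leaves is a sum of many waiting times, and it would be very informative if its rank in the full tree were known. The proof shows that, with the ranks hidden, these times are nearly those of a Poisson process.

The next theorem shows that the order of the bound cannot be improved within $\mathcal N_K$.

**Theorem 4.3.** *For every $K\ge1$ and $\alpha>0$ there is $C=C(K,\alpha)$ with the following property. In problem (2.1), for all $n\ge2$, $J\ge1$ and $N_1\in\mathcal N_K$,*
$$\eta^2\sqrt{n(n+J)}\ge C\quad\Longrightarrow\quad P_{\rm ARG}\ge1-\alpha .$$

Combining (2.2) with the three theorems, and taking $R$ large in Theorem 4.2, gives the following comparison.

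**Corollary 4.4.** *Fix $K\ge1$ and $0<\alpha<1/2$, and define $m$ by the table below. There is $C=C(K,\alpha)$ such that, in problem (2.1), $P\ge1-\alpha$ for every $N_1\in\mathcal N_K$ if $\eta^2m\ge C$, and $P<1-\alpha$ for some $N_1\in\mathcal N_K$ if $\eta^2m\le1/C$.*

| Model | $m$ |
|---|---|
| Independent loci | $nJ$ |
| SMC or SMC′ | $n+J$ |
| ARG | $\sqrt{n(n+J)}$ |

For two individuals and small $\eta$, the Markov models therefore call for order $\eta^{-2}$ consecutive loci. A guarantee over $\mathcal N_K$ under the ARG requires order $\eta^{-4}$.

## 5. A change in size before an expansion

We now turn to the change point problem of [5, 6]. Fix $\tau,S>0$ and distinct $a,b>0$, and put $T=R+\tau$. The hypotheses are
$$H_1:N=a\text{ on }[T,T+S],\qquad H_2:N=b\text{ on }[T,T+S], \tag{5.1}$$
with $N=N^R$ elsewhere.

Let $P_{\rm pair}$ be the success probability from one pairwise coalescent time for individuals sampled at time $R$. It is given explicitly in [5, Theorem 3.1]. Let $P_\infty$ be the success probability from the coalescent times of one genealogy with infinitely many leaves at time $R$. Neither quantity depends on $R$.

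**Theorem 5.1.** *Consider problem (5.1), and let $B=\max(1,a,b)$.*

*(a) If $R\ge n+J$, then $P_{\rm ARG}\le P_\infty+B\varepsilon_R$. For every $n\ge2$,*
$$\lim_{J\to\infty}\lim_{R\to\infty}P_{\rm ARG}=P_\infty<1 .$$

*(b) We have $P_\infty-\frac12\le\gamma(\tau)\,(P_{\rm pair}-\frac12)$, where*
$$\gamma(\tau)=\sum_{k\ge2}(2k-1)\lambda_ke^{-(\lambda_k-1)\tau}=3+15e^{-2\tau}+42e^{-5\tau}+\cdots .$$

*(c) For $n=2$, under both the SMC and the SMC′, $\lim_{J\to\infty}\lim_{R\to\infty}P=1$.*

For example, $\gamma(2)<3.3$. With $\tau=2$ and $R\to\infty$, any number of individuals and consecutive loci gives less than $3.3$ times the advantage over guessing that one pair gives at one locus.

## 6. Comparison with earlier work

Kim et al. [6] bounded Bayes error rates for independent loci, and Johndrow and Palacios [5] computed them exactly in several cases. The relative value of individuals, sequence length and loci in a population of constant size was studied by Pluzhnikov and Donnelly [13] and Felsenstein [2].

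Several results support the Markov approximations. Wilton et al. [16] showed that the pairwise times on the two sides of a recombination site have the same joint law under the SMC′ and the ARG. Terhorst [15] proved geometric ergodicity of the pairwise SMC and SMC′ jump chains at constant size. Our bounds concern the joint law of many genealogies under the ARG, which these results do not determine.

The closest precedent for our construction is due to Eriksson et al. [1]. In a model of population divergence, they observed that recombination spreads ancestral material over lineages that the SMC′ then forgets, so that it underestimates two-locus correlations. For a single population, they suggested on the basis of a time change that the SMC′ should work well under arbitrary expansions and bottlenecks. Theorem 5.1 shows that this fails for Bayes error rates. The time change makes the coalescence rate constant, but it can concentrate almost all recombination at one instant.

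The proof of Theorem 4.2 uses Kingman's representation of the coalescent as a comb [7, 8]. The Poisson comb to which we compare it is the Brownian coalescent point process. Its appearance as a small-scale limit is studied by Lambert and Schertzer [8]. We need a quantitative comparison along many intervals at once, which we derive in Appendix B.

## 7. Discussion

For independent loci, the difficulty of problem (2.1) is the same for every baseline history. Under the Markov models it is the same up to constants throughout $\mathcal N_K$. Under the ARG, the worst case requires quadratically more loci for a pair of individuals. A sample size calculation that counts recombination events under the SMC′ can therefore be too optimistic by an arbitrarily large factor.

These are worst-case statements. The expansions $N^R$ are extreme, and $R$ grows with $n$ and $J$. We do not claim a square-root loss for a fixed history as $J\to\infty$, or for the human history analyzed in [5]. We have not optimized the constants, and we leave open the worst case over histories with unrestricted declines.

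## Appendix A. Proof of Theorem 3.1

### A.1. Preliminary estimates

In this appendix and Appendix C we use the time scale $s=\int_0^tdu/N_1(u)$, with inverse $t=F(s)$. Pairs coalesce at rate $\theta$, where $\theta=1$ under $H_1$ and $\theta=1+\eta\le2$ under $H_2$. Recombination has intensity $dp\,dF(s)$. If $k(s)$ is the number of lineages in a genealogy, then $\ell=\int k\,\mathbf 1\{k\ge2\}\,dF$. Define
$$\kappa(s)=\frac1{s+1/n},\qquad \bar\ell=\int_0^1\kappa\,dF .$$

For $N_1\in\mathcal N_K$ we have $F'(s')\le KF'(s)$ whenever $s\le s'$. Integrating gives, for $0<z\le1$,
$$sF'(s)\le KF(s),\qquad F(2s)\le(1+K)F(s),\qquad \int_0^z\kappa\,dF\ge\frac zK\,\bar\ell. \tag{A.1}$$

**Lemma A.1.** *Let $N_1\in\mathcal N_K$. The following hold in all three models under both hypotheses.*

*(i) At a fixed position, $\mathbf E\,k(s)^4\le C\kappa(s)^4$ for $s\le1$, and $\mathbf E\,\ell^2\le C\bar\ell^{\,2}$, where $C=C(K)$.*

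*(ii) Let $0<z\le1/2$, and call $s$ thin for the genealogy at a fixed position if $k(s)\le\max(1,z\kappa(s))$. For any fixed finite measure on $[0,z]$, the thin times carry at most half of its mass with probability at least $1-8z$.*

*(iii) For each $\alpha>0$ there is $C_1=C_1(K,\alpha)$ such that $\mathbf P[p_J>L]\le\alpha$ for $L=C_1J/\bar\ell$.*

*Proof.* (i) The time to reach $j$ lineages is a sum of exponentials whose means total at most $2/j$. The inequalities of Minkowski and Markov give
$$\mathbf P[k(s)>j]\le720\,\big(2/(js)\big)^6.$$
Together with $k\le n$, this proves the first bound. It also gives $\|k(s)\mathbf 1\{k(s)\ge2\}\|_2\le Cs^{-3}$ for $s>1$. For such $s$ we have $F'(s)\le KF(1)\le2K\bar\ell$. Minkowski's integral inequality now gives the second bound.

(ii) Let $s\le z$ and $j=\max(1,z\kappa(s))$, so that $j\le n/2$. If $k(s)\le j$, then at least $(n^2/j-n)/2\ge n^2/(4j)$ pairs of individuals have coalesced by time $s$. The expected number of such pairs is at most $n^2s$. Hence $s$ is thin with probability at most $4js\le4z$. Integrate over $s$ and apply Markov's inequality.

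(iii) Apply (ii) to $\kappa\,dF$ and use (A.1). This gives $\mathbf P[\ell<u\bar\ell]\le8z$ with $u=z^2/(2K)$. By (P1) and Markov's inequality, with probability at least $1-16z$, at least half of $[0,L]$ satisfies $\ell(p)\ge u\bar\ell$. On that event, $\int_0^L\ell\,dp\ge uC_1J/2$.

By (P2), $\mathbf E\int_0^{p_J}\ell\,dp\le J$. Therefore $\mathbf P[p_J>L]\le16z+2/(uC_1)$. Choose $z$ and then $C_1$. ∎

### A.2. Proof of the theorem

(a) The first genealogy can be generated from $n-1$ independent exponentials of rate $\theta$. Each later genealogy requires one more, namely the integral of the number of available lineages from the cut to the new coalescence. Given these variables, the rules that choose positions, cuts and coalescing partners do not involve $\theta$. The data are thus a randomized function of $n+J-2$ such exponentials.

(b) If $J\le n$, the first genealogy provides $n-1\ge(n+J)/4$ exponentials, and (2.2) applies. Suppose that $J>n$. Since $\eta\le1$, the assumption allows us to take $J$ larger than any constant depending on $K$ and $\alpha$.

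Consider a step whose cut is at height $u$, on a branch with upper end $v$. Let $k$ refer to the genealogy before the step. Call the step *rising* if the detached lineage is still free at height $v$. A rising step replaces the coalescent time $v$ by some $v'>v$, and no other step increases a coalescent time. Rising steps can therefore be recognized from the data.

Given the past and that a step is rising, $\xi=\int_v^{v'}k(s)\,ds$ is exponential with rate $\theta$. The successive values of $\xi$ are thus independent exponentials. It remains to show that enough of them are observed.

Put $\zeta=\int_u^v(k(s)-1)\,ds$, and call a step *good* if $\zeta\le\zeta_0$. In a coalescent, a specified lineage merges at rate $\theta(k-1)$. Hence the expected length of the set of cut points with $\zeta>\zeta_0$ is $e^{-\theta\zeta_0}\mathbf E\ell$. By (P1) and (P2), the expected number of steps in $[0,L]$ that are not good is at most $Le^{-\zeta_0}\mathbf E\ell$. By Lemma A.1, we can choose $\zeta_0=\zeta_0(K,\alpha)$ so that, with probability at least $1-2\alpha$, at least half of the first $J-1$ steps are good.

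A good step is rising with conditional probability at least
$$\exp\Big(-\theta\int_u^vk\,ds\Big)\ge e^{-4\zeta_0}.$$
Comparison with a binomial variable shows that, for large $J$, at least $e^{-4\zeta_0}J/4$ rising steps are observed with probability at least $1-3\alpha$. Apply (2.2) to the first $\lceil e^{-4\zeta_0}J/4\rceil$ values of $\xi$, and rescale $\alpha$. ∎

## Appendix B. Proofs of Lemma 4.1 and Theorem 4.2

### B.1. Proof of Lemma 4.1

Give each individual $i$ an independent unit Poisson process on $[0,\infty)\times[0,R)$. Let a point $(p,t)$ of this process split the lineage ancestral to $i$ at $p$, provided that $i$ is the smallest individual descending from that lineage at $p$. Drive all remaining events by independent clocks. This constructs the ARG.

The positions $q_1<q_2<\cdots$ of these points form a Poisson process of rate $nR$, with independent uniform labels in $\{1,\dots,n\}$. Condition on the points and follow the material in $[0,q_J)$. Until the first coalescence before time $R$, it occupies at most $n+J-1$ lineages. The probability of such a coalescence is therefore at most $\lambda_{n+J-1}\cdot2R/R^4\le1/R$.

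If there is none, then $q_1,\dots,q_J$ are breakpoints. At time $R$ the material lies on $n+J-1$ distinct lineages, arranged as the sets $\mathcal S_i$ prescribe.

From time $R$, couple these lineages with a coalescent without recombination. Its expected total length is at most $2B(1+\log(n+J))$. Each lineage splits at rate at most $q_J$, and $\mathbf Eq_J=J/(nR)$. The probability of a split before a single ancestor is reached is thus at most $2BJ(1+\log(n+J))/(nR)$. If neither exceptional event occurs, the data in the two models agree. ∎

### B.2. Proof of Theorem 4.2

Put $\nu=\sqrt{n(n+J)}$. By Lemma 4.1 with $B=1$, it suffices to prove that
$$d_{\rm TV}\le10(\eta^2\nu)^{1/3} \tag{B.1}$$
in the one-tree model. Measure time from $R$ and condition on the sets $\mathcal S_i$. The genealogies are determined by the coalescent times of $\lambda_n+(n-1)(J-1)\le\nu^2$ specified pairs of leaves.

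**The comb.** Let $W_i$, $i\ge2$, be independent exponentials of rates $\theta\lambda_i$, and let $Y_j=\sum_{i>j}W_i$. Place a tooth of height $Y_j$ at $U_j$ and place leaf $i$ at $V_i$, where all $U_j$ and $V_i$ are independent and uniform on $[0,1]$. Define the coalescent time of two leaves as the height of the tallest tooth between them. This produces the coalescent with pair rate $\theta$ [7, 8].

Each specified pair determines an interval. Let $A_j$ be the union of those intervals that contain none of $U_1,\dots,U_j$. The sets $A_j$ are independent of the heights, and
$$\mathbf E|A_j|\le\nu^2\int_0^1x(1-x)^j\,2(1-x)\,dx\le\frac{2\nu^2}{j^2}. \tag{B.2}$$

Call tooth $j+1$ *exposed* if $U_{j+1}\in A_j$. Fix an integer $k\ge\nu$. Let $\mathcal X$ consist of the leaf positions and the first $k$ teeth. Let $\mathcal Z$ list the heights and positions of all later exposed teeth, without their indices. The tallest tooth in each specified interval appears in $\mathcal X$ or $\mathcal Z$, so $(\mathcal X,\mathcal Z)$ determines the data.

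**Estimates for the heights.** Write $f_j$ and $\sigma_j^2$ for the density and variance of $Y_j$. Then
$$\mathbf EY_j=\frac2{\theta j},\qquad \frac8{7j^3}\le\theta^2\sigma_j^2\le\frac4{3j^3},\qquad \theta j\le\mathbf E\frac2{Y_j}\le\theta(j+1). \tag{B.3}$$
The variance bounds follow by telescoping, since $(i-1)^{-3}-i^{-3}$ lies between $3$ and $7/2$ times $i^{-2}(i-1)^{-2}$. The lower bound on the reciprocal moment is Jensen's inequality. For the upper bound, concavity of the logarithm gives
$$\mathbf Ee^{-x\theta Y_j}=\prod_{i>j}(1+x/\lambda_i)^{-1}\le(1+x/\lambda_{j+1})^{-(j+1)},$$
and we integrate over $x>0$.

The density $f_j$ is log-concave, because log-concavity is preserved by convolution and by nondegenerate weak limits. We use the fact that a log-concave density on the line with variance $\sigma^2$ is bounded by $1/\sigma$ [10, Lemma 5.5].

**Comparison with Poisson heights.** The sequence $(Y_j)$ is Markov, since $W_2,\dots,W_j$ are independent of $(Y_j,Y_{j+1},\dots)$. Scanning downward from $Y_j$, let $\beta_j(t)$ be the hazard of meeting $Y_{j+1}$ at height $t$. Put $\beta_*(t)=2/t^2$ and
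$$D_j=\mathbf E\int_{Y_{j+1}}^{Y_j}\Big(\beta_j\log\frac{\beta_j}{\beta_*}-\beta_j+\beta_*\Big)dt\ \ge0 .$$
This is the expected Kullback–Leibler divergence between the true downward step and a step of a Poisson process of intensity $\beta_*$.

Given $Y_l=t_l$, the true and Poisson densities of the next $l$ heights are, respectively,
$$\frac{f_{2l}(t_{2l})}{f_l(t_l)}\prod_{j=l+1}^{2l}\theta\lambda_je^{-\theta\lambda_j(t_{j-1}-t_j)}
\qquad\text{and}\qquad e^{2/t_l-2/t_{2l}}\prod_{j=l+1}^{2l}\frac2{t_j^2}.$$
Writing $\operatorname{Ent}$ for differential entropy, the chain rule gives
$$\sum_{j=l}^{2l-1}D_j=\operatorname{Ent}(Y_l)-\operatorname{Ent}(Y_{2l})-l+\sum_{j=l+1}^{2l}\mathbf E\log\frac{\theta\lambda_jY_j^2}{2}+\mathbf E\frac2{Y_{2l}}-\mathbf E\frac2{Y_l}.$$

The Gaussian entropy bound and the density bound show that the entropy difference is at most
$$\tfrac12\log(2\pi e\,\sigma_l^2/\sigma_{2l}^2)\le\tfrac12\log(56\pi e/3)<2.6.$$
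By Jensen's inequality, the sum of logarithms is at most
$$\sum_{j=l+1}^{2l}\log\frac{j-1}{\theta j}=-\log2-l\log\theta.$$
By (B.3), the last two terms total at most $\theta(l+1)$. Since $1\le\theta\le2$, we obtain
$$\sum_{j=l}^{2l-1}D_j\le4+l(\theta-1-\log\theta)\le4+\frac{l(\theta-1)^2}2 . \tag{B.4}$$

**The exposed teeth.** Let $Q(\cdot\mid\mathcal X)$ be the law of $\mathcal Z$ when the teeth below $Y_k$ are replaced by a Poisson process of intensity $\beta_*(t)\,dt\,du$. This kernel does not depend on $\theta$.

To compare it with the true conditional law, define an auxiliary law for all teeth after the $k$th. Given the first $j$ teeth, the next has hazard $\beta_*(t)\,du$ at positions in $A_j$ and hazard $\beta_j(t)\,du$ elsewhere. If the heights accumulate at a positive level, continue below it with exposed teeth only. That event has probability zero under the true law and does not affect the divergence.

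The set $A_j$ changes only when an exposed tooth appears. Hence $\mathcal Z$ has law $Q(\cdot\mid\mathcal X)$ under the auxiliary law.

The true and auxiliary hazards differ only on $A_j$. Under the true law, $A_j$ is independent of the heights, so the expected divergence of step $j$ is $\mathbf E|A_j|\,D_j$. Apply data processing and the chain rule, and then use (B.2) and (B.4) on the blocks $l=2^rk$, $r\ge0$. This gives
$$\mathbf E_\theta\,{\rm KL}\big(\mathbf P_\theta(\mathcal Z\in\cdot\mid\mathcal X)\,\|\,Q(\cdot\mid\mathcal X)\big)\le\sum_{j\ge k}\mathbf E|A_j|\,D_j\le\frac{32\nu^2}{3k^2}+\frac{2\nu^2(\theta-1)^2}{k}.$$
By Pinsker's inequality, replacing the conditional law of $\mathcal Z$ by $Q$ under both hypotheses changes their total variation distance by at most
$$\frac{5\nu}k+\frac{\nu\eta}{\sqrt k}\le\frac{5\nu}k+\eta\sqrt k. \tag{B.5}$$
After this replacement, the distance is that between the two laws of $\mathcal X$.

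**The first $k$ teeth.** These laws differ only in the independent variables $W_2,\dots,W_k$ and $Y_k$. By Pinsker's inequality, the waiting times contribute at most $\eta\sqrt k/2$.

The variable $\log Y_k$ is shifted by $\log(1+\eta)\le\eta$ between the hypotheses. Its density at $\log t$ is $tf_k(t)$, which is unimodal. It therefore contributes at most $\eta\sup_ttf_k(t)$.

The size-biased density $tf_k(t)/\mathbf EY_k$ is log-concave. Size-biasing a sum of independent exponentials adds an independent copy of a randomly chosen summand, so this density has variance at least $\sigma_k^2$. By the density bound and (B.3),
$$\sup_ttf_k(t)\le\frac{\mathbf EY_k}{\sigma_k}\le2\sqrt k.$$

Adding these contributions to (B.5) gives
$$d_{\rm TV}\le\frac{5\nu}k+\frac72\eta\sqrt k .$$
Let $x=\eta^2\nu$. If $x\ge1$, then (B.1) is trivial. Otherwise take $k=\lceil\nu x^{-1/3}\rceil\le2\nu x^{-1/3}$, which gives $d_{\rm TV}\le(5+7/\sqrt2)x^{1/3}\le10x^{1/3}$. ∎

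## Appendix C. Proof of Theorem 4.3

If $J\le n$, the first genealogy provides $n-1\ge\sqrt{n(n+J)}/3$ exponentials, and (2.2) applies. Suppose that $J>n$. We use the notation of Appendix A, with $L=C_1J/\bar\ell$ from Lemma A.1(iii). Constants implied by $\lesssim$ and $\gtrsim$ depend only on $K$ and $\alpha$.

**The estimator.** Let $z=z(K,\alpha)\in(0,1/2]$ be a constant, chosen below. Put $s_0=z/n$ and $h=\frac12s_0\sqrt{n/J}$, and define
$$g(s)=\begin{cases}F(s)-F((s-h)_+),&s\le s_0,\\ sF'(s),&s_0<s\le z,\\ 0,&s>z,\end{cases}\qquad G=\int g\kappa^2\,ds .$$
For a genealogy with coalescent times $y_1>\dots>y_{n-1}$, let
$$\Phi=\sum_jg(y_j),\qquad\Psi=\int g(s)\lambda_{k(s)}\,ds,\qquad\omega=\Phi-\theta\Psi .$$
A subscript $i$ refers to locus $i$, and an argument $p$ refers to position $p$. Choose $I$ uniformly from $\{1,\dots,J\}$, independently of the data, and set
$$\hat\theta=\frac{\sum_{i\le I}\Phi_i/\ell_i}{\sum_{i\le I}\Psi_i/\ell_i},\qquad\text{so that}\qquad\hat\theta-\theta=\frac{\sum_{i\le I}\omega_i/\ell_i}{\sum_{i\le I}\Psi_i/\ell_i}. \tag{C.1}$$
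The value assigned when the denominator vanishes is immaterial. We will show that, with high probability, $|\hat\theta-\theta|\lesssim(LG)^{-1/2}$.

**The denominator.** Call a genealogy *poor* if $\Psi<z^2G/8$ or $\ell>\bar\ell/z$. At times that are not thin, $\lambda_k\ge z^2\kappa^2/4$. Lemma A.1(i), together with (ii) for the measure $g\kappa^2ds$, shows that the genealogy at a fixed position is poor with probability at most $C(K)z$.

By (P2) and the Cauchy–Schwarz inequality, the expected number of poor loci ending in $[0,L]$ is
$$L\,\mathbf E[\ell;\text{poor}]\le C'(K)\,C_1J\sqrt z.$$
Choose $z$ so that this is at most $\alpha^2J/2$. With probability at least $1-3\alpha$, we then have $p_J\le L$, $I\ge\alpha J$, and at most $\alpha J/2$ poor loci among the first $J$. On this event,
$$\sum_{i\le I}\frac{\Psi_i}{\ell_i}\ge\frac{\alpha J}2\cdot\frac{z^3G}{8\bar\ell}\gtrsim LG. \tag{C.2}$$

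**The size of $G$.** On $[0,s_0]$ we have $n/2\le\kappa\le n$, and (A.1) gives
$$\int_0^{s_0}g\,ds=\int_{s_0-h}^{s_0}F\,ds\ge\frac{hF(s_0)}{1+K}.$$
On $(s_0,z]$ we have $s\kappa(s)\ge z/2\ge hn$, so $g\kappa^2\ge hn\,\kappa F'$. Together these give $G\gtrsim hn\int_0^z\kappa\,dF\gtrsim\sqrt{n/J}\,\bar\ell$. Hence
$$LG\gtrsim\sqrt{nJ}. \tag{C.3}$$

**Dependence between positions.** Let $\Omega(p)=\int_0^p\omega(q)\,dq$. We claim that
$$\mathbf E\,\Omega(p)^2\lesssim LG\qquad\text{for }p\le L. \tag{C.4}$$

Fix positions $q,q'$ at distance $\rho$, and let $\chi(s)$ count the lineages ancestral to both. The variable $\omega(q)$ is the integral of $g$ against the compensated process that counts coalescences at $q$. The processes at $q$ and $q'$ jump together exactly when two shared lineages merge. By (P3),
$$\mathbf E\,\omega(q)\omega(q')=\frac\theta2\int g(s)^2\,\mathbf E[\chi(s)(\chi(s)-1)]\,ds .$$
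It is therefore enough to prove that, for $0<s\le z$,
$$\int_0^L\mathbf E[\chi(s)(\chi(s)-1)]\,d\rho\lesssim\frac{\kappa(s)^2}{g(s)}. \tag{C.5}$$

Condition on the state at a time $s'<s$, and let $k_0$ be the larger of the two lineage counts at that time. Afterwards $\chi$ increases by one at rate at most $\theta k_0^2$, and decreases by one at rate at least $\rho F'\chi$. Its first two conditional factorial moments thus satisfy
$$v_1'\le\theta k_0^2-\rho F'v_1,\qquad v_2'\le2\theta k_0^2v_1-2\rho F'v_2 .$$
Comparison with the corresponding differential equations gives $v_1\le w$ and $v_2\le w^2$, where
$$w(s)=k_0e^{-\rho(F(s)-F(s'))}+\theta k_0^2\int_{s'}^se^{-\rho(F(s)-F(u))}\,du .$$

For $s\le s_0$, take $s'=(s-h)_+$. Then $w\le ne^{-\rho g(s)}+2n^2h$, and
$$\int_0^Lw^2\,d\rho\le\frac{n^2}{g(s)}\big(1+8n^2h^2Lg(s)\big).$$
Since $n^2h^2\le n/J$ and $ng(s)\le nF(s_0)\le2\bar\ell$, the factor in parentheses is at most $1+16C_1$. This proves (C.5) in the first range.

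For $s_0<s\le z$, take $s'=s/2$. Here $F(s)-F(u)\ge(s-u)g(s)/(Ks)$, so
$$w\lesssim(k_0+sk_0^2)\min\Big(1,\frac1{\rho g(s)}\Big).$$
Lemma A.1(i) and $s\kappa(s)\le1$ give $\mathbf E(k_0+sk_0^2)^2\lesssim\kappa(s)^2$. Integrating over $\rho$ proves (C.5) in the second range, and (C.4) follows.

**From positions to loci.** By (P2),
$$M(p)=\sum_{p_i\le p}\frac{\omega_i}{\ell_i}-\Omega(p)$$
is a martingale along the chromosome, with $\mathbf EM(L)^2=L\,\mathbf E[\omega^2/\ell]$ provided the last expectation is finite.

To bound that expectation, let $Z(s)$ be the integral of $gF^{-1/2}$ over $[0,s]$ against the compensated coalescence process of one genealogy. Then $\omega=\int_0^{y_1}F^{1/2}\,dZ$. Integration by parts gives $|\omega|\le2F(y_1)^{1/2}\sup|Z|$. Since $\ell\ge F(y_1)$ and $g\le KF$, Doob's inequality and Lemma A.1(i) yield
$$\mathbf E\frac{\omega^2}\ell\le16\,\theta\int\frac{g^2}F\,\mathbf E\lambda_{k(s)}\,ds\lesssim G .$$
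A second application of Doob's inequality gives
$$\mathbf E\sup_{p\le L}M(p)^2\lesssim LG. \tag{C.6}$$

The process $\Omega$ is continuous and adapted along the chromosome. The uniform choice of $I$, together with (P2), Cauchy–Schwarz and (C.4), gives for $x>0$
$$\mathbf P\big[|\Omega(p_I)|>x,\ p_J\le L\big]\le\frac1J\int_0^L\mathbf E\big[\ell(p);|\Omega(p)|>x\big]\,dp\lesssim\frac{\sqrt{LG}}x. \tag{C.7}$$

The numerator of $\hat\theta-\theta$ in (C.1) equals $M(p_I)+\Omega(p_I)$. By (C.2), (C.3), (C.6) and (C.7), with probability at least $1-4\alpha$ under either hypothesis,
$$|\hat\theta-\theta|\lesssim(LG)^{-1/2}\lesssim(nJ)^{-1/4}.$$
Select $H_2$ when $\hat\theta>1+\eta/2$. Since $n(n+J)\le2nJ$, this rule has error at most $4\alpha$ once $\eta^2\sqrt{n(n+J)}$ is large enough. The Bayes classifier does at least as well as any randomized rule. Rescaling $\alpha$ completes the proof. ∎

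## Appendix D. Proof of Theorem 5.1

(a) Let $P_{n,J}$ be the success probability in the one-tree model, which does not depend on $R$. Lemma 4.1 gives $|P_{\rm ARG}-P_{n,J}|\le B\varepsilon_R$.

Construct the one-tree models for all $J$ on a single comb, with the heights transformed according to the history. The data are a function of the heights and of independent variables whose law is the same under both hypotheses. Hence $P_{n,J}\le P_\infty$.

As $J\to\infty$, infinitely many disjoint pairs of leaves are observed. Given the comb, their coalescent times are independent and identically distributed, and every tooth height has positive probability. Every height is therefore eventually observed. Martingale convergence of the likelihood ratios gives $P_{n,J}\to P_\infty$.

With positive probability, the infinite genealogy reaches its root before $T$. The two laws agree on this event, so $P_\infty<1$.

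(b) Let $\Delta$ be the total variation distance between the two laws of a pairwise time conditioned to exceed $T$. Then $P_{\rm pair}-\frac12=\frac12e^{-\tau}\Delta$.

If $k$ lineages remain at $T$, their coalescent times can be generated from $\lambda_k$ independent pairwise times of this kind. Take the minimum as the next coalescent time, retain the $\lambda_{k-1}$ remaining variables with the smallest indices, and repeat. This procedure does not depend on the hypothesis, so the conditional total variation distance is at most $\lambda_k\Delta$.

Let $k_\infty(\tau)$ be the number of lineages at $T$ in the infinite genealogy. The hypotheses agree before $T$, and so
$$P_\infty-\tfrac12\le\tfrac12\Delta\,\mathbf E\lambda_{k_\infty(\tau)}.$$
The classical formula $\mathbf Ek_\infty(\tau)=\sum_{k\ge1}(2k-1)e^{-\lambda_k\tau}$ [14] gives
$$\mathbf E\lambda_{k_\infty(\tau)}=-\frac d{d\tau}\mathbf Ek_\infty(\tau)=e^{-\tau}\gamma(\tau),$$
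which proves the bound.

(c) Fix $J$ and let $R\to\infty$. With probability tending to one, every cut falls before time $R$ and no coalescence does. The pairwise times, less $R$, therefore converge in total variation to a Markov chain.

Under the SMC, this chain consists of independent pairwise times. Under the SMC′, each step attaches a third leaf to the current tree and discards one of the original two. By exchangeability of the three leaves, the chain is stationary with the pairwise law as its marginal. Its transition kernel has a component with everywhere positive density, so it is ergodic.

In both models the empirical distribution converges to the pairwise law. That law differs between the hypotheses because $a\ne b$. The success probability therefore tends to one as $J\to\infty$. ∎
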